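\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[margin=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{model}{Problem Formulation}
\newtheorem{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\Rlin}{\mathcal{R}^{\mathrm{lin}}}
\newcommand{\glin}{\gamma^{\mathrm{lin}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Linearizing External Codes near Half Rate\\ in Scalar Multiple Unicast Networks}
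\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple unicast networks with a fixed linear network code over $\F_q$, $q=p^D$, in which every source emits and every terminal receives one symbol per use.
We prove that if arbitrary external codes achieve the common rate $1/2-\gamma$ with vanishing error, and $0\le\gamma<1/(\kappa_p+2)$, then $\F_p$-linear codes achieve the rate $1/2-\gamma/(1-\kappa_p\gamma)$ with zero error.
The constant $\kappa_p$ depends only on the characteristic, and not on the field size, the number of pairs, or the network. One can take $\kappa_2=100$, and $\kappa_p$ must grow with $p$.
For every transfer matrix with $n\ge3$ pairs and no zero entries, we then determine the gap between the symmetric capacity and $1/2$, up to a factor depending on $n$ and $p$.
For fixed $n$ and $p$ and a random such matrix, this gap has order $D^{-1/(n^2-3n+1)}$ with probability tending to one as $D\to\infty$.
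\end{abstract}

\section{Introduction}

When the intermediate nodes of a network apply fixed linear operations, the source-terminal pairs face an interference channel over a finite field, and they control only their codebooks.
This setting appears in network alignment~\cite{DVJM10,Meng15,KJ14}.
Kschischang, Manganiello, Ravagnani, and Savary~\cite{KMRS} formalized it for arbitrary, possibly nonlinear, \textit{external codes}. They proved an outer bound, and showed by an example that the achievable rates depend on the characteristic of the field.

The central promise of interference alignment is that every pair can obtain almost half of its interference-free rate, however many pairs there are~\cite{CJ08}.
A fixed network over $\F_{p^D}$ offers only a limited supply of linearly independent coefficients, so one has to ask how close to one half it can get.
The outer bound of~\cite{KMRS} does not exclude half rate for any scalar network with nonzero coefficients.

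The known answers mostly concern \textit{linear} codes.
Bresler and Tse~\cite{BT09} treated three pairs with finitely many parallel channels. Krishnamurthy and Jafar~\cite{KJ14} treated three pairs over $\F_{p^D}$, where $D$ plays the part of the number of parallel channels.
For a fixed number $n\ge4$ of pairs and $D$ parallel channels, Li and \"Ozg\"ur~\cite{LO16} showed that linear schemes have a gap to one half of order at least $D^{-1/2}$. The scheme of~\cite{CJ08} has a gap of order $D^{-1/(n^2-3n+1)}$.

Bounds for linear codes need not hold for capacity. Linear codes are insufficient for network coding~\cite{DFZ05}, and over the real numbers nonlinear codes align interference on channels where linear codes cannot~\cite{CJS09,EO09,MOMK14}.
Sumset inequalities give converses for arbitrary codes in~\cite{EO09,WSV15} and, for a related computation problem over finite fields, in~\cite{Sun26}.
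These converses exclude a particular rate; they do not turn a good nonlinear code into a good linear one.

Our results concern scalar networks, that is, networks with one symbol per source and per terminal. Throughout, ``linear'' means linear over the prime field.
\begin{enumerate}[label=(\arabic*)]\setlength\itemsep{0em}
\item Every rate vector that is achievable with vanishing error and lies within a small distance $\eps$ of $(1/2,\dots,1/2)$ is matched by linear zero-error codes up to $O(\eps^2)$ (Theorem~\ref{t:main}). The constant depends on the characteristic alone, and the network is arbitrary.
\item For $n\ge3$ pairs and nonzero coefficients, the gap between the symmetric capacity and $1/2$ is governed by one algebraic invariant of the network (Theorem~\ref{t:height}). For random coefficients in fixed characteristic, the exponent $1/(n^2-3n+1)$ is therefore optimal among all codes. For three pairs we also obtain the leading constant (Corollary~\ref{c:random}).
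\item The dependence on the characteristic in (1) cannot be removed (Proposition~\ref{p:char}).
\end{enumerate}

The proof of (1) uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2}.
Simply replacing each codebook by a nearby subspace may multiply the gap by a constant. We use the nearby subspaces only as reference points.
Polarization produces other subspaces that align at least as well as the original code, and the reference points show that signal and interference overlap only slightly. We then remove the overlap without harming the alignment.

Section~\ref{s:model} fixes the model, and Section~\ref{s:regions} collects properties of the rate regions.
The main theorem is proved in Section~\ref{s:main} and applied to fully connected networks in Section~\ref{s:full}.
Section~\ref{s:char} is devoted to the characteristic.

\section{Communication Model and Problem Formulation}\label{s:model}

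We let $p$ be a prime and $q=p^D$. Unless $\F_q$ is mentioned explicitly, subspaces, linear maps, and dimensions are over $\F_p$.
Entropies are in base $p$, so the uniform distribution on a subspace $U$ has entropy $\dim U$. We write $\one=(1,\dots,1)$.

\begin{model}
Sources $S_1,\dots,S_n$ send independent messages to terminals $T_1,\dots,T_n$ through a network whose linear network code cannot be changed. Terminal $T_j$ wants only the message of $S_j$.
We ask how close to rate $1/2$ all pairs can get at once, and how much is gained by allowing nonlinear codebooks and a small probability of error.
\end{model}

We use the model of~\cite{KMRS}, with one edge leaving each source and one entering each terminal.

\begin{definition}
A \textbf{scalar $q$-ary linear multiple unicast channel} (\textbf{scalar $q$-LMUC}) is a pair $\mL=(n,F)$ with $F\in\F_q^{n\times n}$.
In $m$ uses of the channel, $S_i$ emits $x_i\in\F_{q^m}$ and $T_j$ receives
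\[ y_j=x_jF_{j,j}+\sum_{i\ne j}x_iF_{i,j}. \]
We call $S_i$ an \textbf{interferer} of $T_j$ if $i\ne j$ and $F_{i,j}\ne0$.
To exclude trivial cases, we assume that all $F_{j,j}$ are nonzero and that some terminal has an interferer.
\end{definition}

\begin{definition}
An \textbf{$m$-code} is a product $C=C_1\times\cdots\times C_n$ of nonempty subsets of $\F_{q^m}$. Its \textbf{rate} is the vector with entries $\log_{q^m}|C_i|$.
It is \textbf{unambiguous} if, for inputs in $C$, the output $y_j$ determines $x_j$ for all $j$. It is \textbf{linear} if every $C_i$ is an $\F_p$-subspace.
\end{definition}

The next example shows why linearity is taken over the prime field.

\begin{example}
Let $q=4$ and $\omega\in\F_4\setminus\F_2$. Let $F$ have $\omega$ on the diagonal and $1$ elsewhere.
The linear $1$-code $\F_2\times\cdots\times\F_2$ is unambiguous and has rate $\frac12\one$, for every $n$.
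If the $C_i$ are $\F_4$-subspaces, then unambiguity forces their sum to be direct, so the rates add up to at most $1$.
\end{example}

\section{Rate Regions and Their Properties}\label{s:regions}

\begin{definition}
The \textbf{achievable rate region} $\mR(\mL)$ is the closure of the set of rates of unambiguous codes, over all $m\ge1$.
The region $\Rlin(\mL)$ is defined in the same way from linear unambiguous codes.
The \textbf{capacity region} $\mC(\mL)$ consists of the limits of the rates of sequences of $m$-codes, with $m\to\infty$, for which every terminal decodes with error probability tending to $0$ under independent uniform codewords.
\end{definition}

These regions are closed, and $\Rlin(\mL)\subseteq\mR(\mL)\subseteq\mC(\mL)$. The middle one is the region of~\cite{KMRS}. We use the following standard facts about the largest one.

\begin{lemma}\label{l:fano}
Let $\alpha\in\mC(\mL)$. Along a sequence of $m$-codes for $\alpha$, let the $X_i$ be independent and uniform on the $C_i$. Put $M=mD$ and $Z_j=\sum_{i\ne j}X_iF_{i,j}$. Then, for all $j$ and every interferer $S_i$ of $T_j$,
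\begin{align}
H(X_j)&=\alpha_jM+o(M),\label{e:u}\\
H(Z_j)&\le(1-\alpha_j)M+o(M),\label{e:w}\\
H(X_jF_{j,j}+X_iF_{i,j})&\ge H(X_j)+H(X_i)-o(M).\label{e:pair}
\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{e:u} is the definition of the rate. Let $Y_j=X_jF_{j,j}+Z_j$. By Fano's inequality,
\[ H(X_j)-o(M)\le I(X_j;Y_j)=H(Y_j)-H(Z_j)\le M-H(Z_j), \]
which gives~\eqref{e:w}. The variable $Y_j$ arises from $Y'=X_jF_{j,j}+X_iF_{i,j}$ by adding an independent term. Hence $I(X_j;Y_j)\le I(X_j;Y')=H(Y')-H(X_i)$, which gives~\eqref{e:pair}.
\end{proof}

By~\eqref{e:pair}, no common rate exceeds $1/2$.

\begin{definition}
The \textbf{symmetric capacity} of $\mL$ is the largest $r$ with $r\one\in\mC(\mL)$. We write it as $1/2-\gamma(\mL)$ and call $\gamma(\mL)$ the \textbf{gap}.
The \textbf{linear gap} $\glin(\mL)$ is defined in the same way from $\Rlin(\mL)$.
\end{definition}

Thus $0\le\gamma(\mL)\le\glin(\mL)\le1/2$, and the corresponding quantity for $\mR(\mL)$ lies between the two gaps.
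To construct linear codes, it is convenient to work in an ambient space of any size and to tolerate some ambiguity.

\begin{definition}
A \textbf{configuration} is a tuple $(U_1,\dots,U_n)$ of $\F_p$-subspaces of a finite $\F_q$-vector space $V$. Its \textbf{interference spaces} and \textbf{collision spaces} are
\[ W_j=\sum_{i\ne j}U_iF_{i,j},\qquad B_j=U_jF_{j,j}\cap W_j. \]
\end{definition}

All these dimensions add under direct sums of configurations.
A linear $m$-code is a configuration in $\F_{q^m}$, and it is unambiguous exactly when all $B_j$ are zero.
The next result removes collisions. Its point is that the interference shrinks by as much as the signal does.

\begin{proposition}\label{p:hash}
Let $c\ge0$ and $a_j,b_j>c$ be real numbers, and put $s=\max_j(a_j+b_j)-2c$.
Suppose that there are a configuration and a real number $M>0$ with
\[ \dim U_j\ge a_jM,\qquad \dim W_j\le b_jM,\qquad \dim B_j\le cM\qquad\text{for all } j. \]
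Then $\frac1s(a_1-c,\dots,a_n-c)\in\Rlin(\mL)$.
\end{proposition}

\begin{proof}
By taking direct sums of copies of the configuration, we may let $M$ tend to infinity.
Put $r=\lceil(cM+\sqrt M)/D\rceil$, and let $K$ be the kernel of a uniformly random $\F_q$-linear map $V\to\F_q^r$.
A nonzero vector lies in $K$ with probability $q^{-r}\le p^{-cM-\sqrt M}$.
So the expected numbers of nonzero vectors in $B_j\cap K$ and in $W_j\cap K$ are at most $p^{-\sqrt M}$ and $p^{(b_j-c)M-\sqrt M}$, respectively.
By Markov's inequality, for large $M$ we can fix $K$ such that
\[ B_j\cap K=\{0\},\qquad \dim(W_j\cap K)\le(b_j-c)M\qquad\text{for all }j. \]

Since $K$ has codimension at most $Dr$, there are subspaces $U_j'\subseteq U_j\cap K$ of dimension $\lfloor a_jM-Dr\rfloor$.
As $K$ is an $\F_q$-subspace, the interference spaces of the new configuration satisfy $W_j'\subseteq W_j\cap K$, and its collision spaces lie in $B_j\cap K$.
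Hence each sum $U_j'F_{j,j}+W_j'$ is direct and has dimension at most $sM$.

Now put $m=\lceil(sM+\sqrt M)/D\rceil$. By the same count, some $\F_q$-linear map $\psi:V\to\F_{q^m}$ is injective on each of these $n$ sums.
The linear $m$-code with $C_j=\psi(U_j')$ is then unambiguous. Its $j$th rate is $\dim U_j'/(mD)$, which tends to $(a_j-c)/s$.
\end{proof}

\section{From Arbitrary Codes to Linear Codes}\label{s:main}

The main result of the paper is Theorem~\ref{t:main}. We prepare for it with two tools.

For random variables $X,Y$ in a finite vector space, the \textbf{Ruzsa distance} is
\[ d[X;Y]=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y), \]
where $X',Y'$ are independent copies of $X,Y$. In this notation a subspace stands for its uniform distribution.
The first tool is the entropy form of the polynomial Freiman--Ruzsa theorem.

\begin{theorem}[{\cite[Theorem 1.8]{GGMT1}, \cite[Theorem 1.3]{GGMT2}}]\label{t:pfr}
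For every prime $p$ there is a constant $\lambda_p$ with the following property.
For all random variables $X,Y$ in a finite $\F_p$-vector space, some subspace $G$ satisfies $d[X;G]\le\lambda_p\,d[X;Y]$.
One can take $\lambda_2=6$ and $\lambda_p=O(p^3)$.
\end{theorem}

The second tool is a form of Ar\i kan's polarization~\cite{Ari09}.
Polarization to subgroups is known~\cite{NT16}, and Lau and Nair~\cite{LN24} proved a closely related extremal property of subgroups. We include a proof of the form we need.

\begin{lemma}\label{l:polar}
Let $X_1,\dots,X_n$ be independent random variables in a finite $\F_p$-vector space $V$.
There is a random tuple $(U_1,\dots,U_n)$ of subspaces of $V$ such that $\E\dim U_i=H(X_i)$ for all $i$, and
\[ \E\dim L(U_1\times\cdots\times U_n)\le H(L(X_1,\dots,X_n)) \]
for every linear map $L$ defined on $V^n$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the compact set of product distributions on $V^n$. We define a Markov chain on $\mathcal P$, starting at the distribution of $(X_1,\dots,X_n)$.
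Let $X,X'$ be independent samples from the current state.
With probability $1/2$, move to the distribution of $X+X'$. Otherwise, draw $z$ from the distribution of $X+X'$ and move to the distribution of $X$ given $X+X'=z$.
Both moves stay in $\mathcal P$. For every $L$ we have
\begin{align*}
2H(L(X))&=H(L(X+X'))+H(L(X)\mid L(X+X'))\\
&\ge H(L(X+X'))+H(L(X)\mid X+X').
\end{align*}
If $L$ is the projection onto one of the $n$ factors, then equality holds by independence.
Thus, along the chain, each $H(L(X))$ is a supermartingale and each $H(X_i)$ is a bounded martingale.

The increments of a bounded martingale tend to $0$ in mean square. The first move has probability $1/2$, so $H(X_i+X_i')-H(X_i)$ tends to $0$ in mean square as well.
By compactness, the states of the chain converge in distribution along a subsequence to a random element of $\mathcal P$.
Entropy is continuous, so the equalities and inequalities between expectations pass to the limit. In the limit, $H(X_i+X_i')=H(X_i)$ for all $i$ almost surely.

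This last equality says that $X_i+X_i'$ is independent of $X_i'$. The distribution of $X_i$ is then invariant under translation by any difference of two points of its support.
Hence it is uniform on a coset of a subspace $U_i$, and $H(L(X))=\dim L(U_1\times\cdots\times U_n)$.
\end{proof}

\begin{notation}
We put $\kappa_p=16\lambda_p+4$. Thus $\kappa_2=100$ and $\kappa_p=O(p^3)$.
\end{notation}

\begin{theorem}\label{t:main}
Let $\mL$ be a scalar $q$-LMUC in characteristic $p$. Let $\delta\in\R^n$, and suppose that $\eps=\max_i|\delta_i|$ satisfies $\eps<1/(\kappa_p+2)$. Then
\[ \frac12\one+\delta\in\mC(\mL)\qquad\Longrightarrow\qquad\frac12\one+\frac{\delta}{1-\kappa_p\eps}\in\Rlin(\mL). \]
\end{theorem}

\begin{proof}
Put $\alpha=\frac12\one+\delta$. Take $X_i$, $Z_j$, and $M$ as in Lemma~\ref{l:fano}, and let $V=\F_{q^m}$.
Lemma~\ref{l:polar} gives a random configuration $(U_1,\dots,U_n)$ in $V$ with
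\begin{equation}\label{e:dims}
\E\dim U_j=H(X_j),\qquad\E\dim W_j\le H(Z_j).
\end{equation}
Call a source \textbf{coupled} if it is an interferer of a terminal that has at least two interferers. We use the following estimate, whose proof is postponed.

\begin{claim}\label{cl}
If $S_j$ is coupled and $T_j$ has a coupled interferer, then $\E\dim B_j\le\frac12\kappa_p\eps M+o(M)$.
\end{claim}

We first dispose of the sources that are not coupled.
Replace $V$ by a direct sum $V_0\oplus V_1\oplus\cdots\oplus V_n$ of copies of $V$. Place $U_i$ in $V_0$ if $S_i$ is coupled, and in $V_i$ otherwise.
Every terminal has either at most one interferer or only coupled interferers, so no $\dim W_j$ changes.
If $j$ is as in Claim~\ref{cl}, then $B_j$ is unchanged. For every other $j$, either $W_j$ is zero or $U_j$ and $W_j$ now lie in different summands, so $B_j$ is zero.

The random configuration takes finitely many values.
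Approximate their probabilities by fractions with a large common denominator $k$, and form the direct sum of the values with the numerators as multiplicities.
The dimensions in this direct sum, divided by $k$, are arbitrarily close to their expectations.
By \eqref{e:u}, \eqref{e:w}, \eqref{e:dims}, and Claim~\ref{cl}, for every small $\eta>0$ we obtain a configuration that satisfies the hypothesis of Proposition~\ref{p:hash}, with $kM$ in place of $M$ and
\[ a_j=\alpha_j-\eta,\qquad b_j=1-\alpha_j+\eta,\qquad c=\tfrac12\kappa_p\eps+\eta. \]
Here $a_j,b_j>c$ because $(\kappa_p+2)\eps<1$, and $s=1-2c$.
Letting $\eta\to0$, we find that $\Rlin(\mL)$ contains the vector with entries
\[ \frac{\alpha_j-\kappa_p\eps/2}{1-\kappa_p\eps}=\frac12+\frac{\delta_j}{1-\kappa_p\eps}. \]

We now prove Claim~\ref{cl}.
Let $S_i$ be any coupled source, and let $T_t$ be a terminal with distinct interferers $S_i$ and $S_{i'}$.
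Adding independent terms does not decrease entropy, so \eqref{e:u} and~\eqref{e:w} give
\[ d[X_i;-X_{i'}F_{i',t}F_{i,t}^{-1}]\le H(Z_t)-\tfrac12H(X_i)-\tfrac12H(X_{i'})\le2\eps M+o(M). \]
Let $G_i\subseteq V$ be the subspace provided by Theorem~\ref{t:pfr}, and let $\pi_i:V\to V/G_i$ be the quotient map. Put
\[ \rho_i=H(\pi_i(X_i)),\qquad\sigma_i=\dim G_i-H(X_i)+\rho_i. \]
The sum of $X_i$ and an independent uniform element of $G_i$ has entropy $\rho_i+\dim G_i$. Therefore
\begin{equation}\label{e:close}
\rho_i+\sigma_i=2d[X_i;G_i]\le4\lambda_p\eps M+o(M).
\end{equation}
The inequality of Lemma~\ref{l:polar} holds for all linear maps at once, and in particular for $x\mapsto\pi_i(x_i)$.
Since $\dim(G_i\cap U_i)=\dim U_i-\dim\pi_i(U_i)$, it gives
\begin{equation}\label{e:stay}
\E\big[\dim G_i-\dim(G_i\cap U_i)\big]\le\sigma_i.
\end{equation}

Now let $S_j$ be coupled and let $S_i$ be a coupled interferer of $T_j$. Put $G=G_jF_{j,j}+G_iF_{i,j}$.
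Given $\pi_j(X_j)$ and $\pi_i(X_i)$, the variable $X_jF_{j,j}+X_iF_{i,j}$ lies in a known coset of $G$. By~\eqref{e:pair},
\[ \dim G\ge H(X_j)+H(X_i)-\rho_j-\rho_i-o(M). \]
The space $U_jF_{j,j}+W_j$ contains $(G_j\cap U_j)F_{j,j}+(G_i\cap U_i)F_{i,j}$. By~\eqref{e:stay}, the expected codimension of the latter space in $G$ is at most $\sigma_j+\sigma_i$.
Using~\eqref{e:close} for both $i$ and $j$, we get
\[ \E\dim(U_jF_{j,j}+W_j)\ge H(X_j)+H(X_i)-8\lambda_p\eps M-o(M). \]
Finally, $\dim B_j=\dim U_j+\dim W_j-\dim(U_jF_{j,j}+W_j)$, so~\eqref{e:dims} yields
\[ \E\dim B_j\le H(Z_j)-H(X_i)+8\lambda_p\eps M+o(M)\le(2+8\lambda_p)\eps M+o(M). \]
This is Claim~\ref{cl}.
\end{proof}

For common rates, the theorem takes a form that needs no smallness assumption.

\begin{corollary}\label{c:gap}
Let $\mL$ be a scalar $q$-LMUC in characteristic $p$. If $\gamma(\mL)=0$, then $\glin(\mL)=0$. Otherwise,
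\[ \frac1{\glin(\mL)}\le\frac1{\gamma(\mL)}\le\frac1{\glin(\mL)}+\kappa_p. \]
\end{corollary}

\begin{proof}
Write $\gamma=\gamma(\mL)$. If $\gamma<1/(\kappa_p+2)$, then Theorem~\ref{t:main} with $\delta=-\gamma\one$ gives $\glin(\mL)\le\gamma/(1-\kappa_p\gamma)$.
Otherwise $1/\gamma\le\kappa_p+2\le\kappa_p+1/\glin(\mL)$.
\end{proof}

\begin{remark}
A weaker statement holds for the block channels of~\cite{KMRS}.
Suppose that $n\ge3$ and that all $F_{i,j}$ are invertible $\ell\times\ell$ matrices, and divide all rates by $\ell$.
Every source is coupled, and the proofs of Lemma~\ref{l:fano} and Claim~\ref{cl} apply unchanged with $V=\F_{q^m}^\ell$ and $M=\dim V$.
In place of Proposition~\ref{p:hash}, replace each $U_j$ in the direct sum by a complement of $B_jF_{j,j}^{-1}$ in $U_j$.
This gives $\glin\le(1+\kappa_p/2)\gamma$. In particular, half rate lies in the capacity region of such a channel if and only if it lies in the linear region.
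\end{remark}

\section{The Gap of Fully Connected Networks}\label{s:full}

In this section $n\ge3$ and $\mL$ is \textbf{fully connected}, meaning that $F$ has no zero entry.

Multiplying a row or a column of $F$ by a nonzero scalar changes none of the rate regions.
The bipartite graph with edges $(S_i,T_j)$, $i\ne j$, is connected. Fix a spanning tree of it, and scale $F$ so that the $2n-1$ entries on the tree equal $1$.
We denote the other off-diagonal entries by $\tau_1,\dots,\tau_N$, where
\[ N=n^2-3n+1. \]

\begin{definition}
Let $A_t\subseteq\F_q$ be the $\F_p$-span of the monomials of degree at most $t$ in $\tau_1,\dots,\tau_N$.
The \textbf{height} $h$ of $\mL$, with respect to the fixed tree, is the least $t\ge1$ such that $A_tF_{j,j}\cap A_t\ne\{0\}$ for some $j$. We put $h=\infty$ if there is no such $t$.
\end{definition}

In other words, $h$ is the least $t\ge1$ for which some diagonal entry is a quotient of two polynomials of degree at most $t$ in the $\tau_k$.
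It is infinite exactly when no diagonal entry lies in the field $\F_p(\tau_1,\dots,\tau_N)$.

For subspaces $U\subseteq\F_{q^m}$ and $A\subseteq\F_q$, let $UA$ be the span of all products.
We need the linear version of Pl\"unnecke's inequality; see Lecouvey~\cite{Lec14}. The proof is that of Petridis~\cite{Pet12}.

\begin{lemma}\label{l:plu}
Let $U\ne\{0\}$ satisfy $\dim UA_1\le K\dim U$. Then some nonzero subspace $U'\subseteq U$ satisfies $\dim U'A_t\le K^t\dim U'$ for all $t$.
\end{lemma}

\begin{proof}
Choose a nonzero $U'\subseteq U$ that minimizes $K'=\dim U'A_1/\dim U'$, so that $K'\le K$.
As $A_{t+1}=A_tA_1$, it suffices to show that $\dim U'AA_1\le K'\dim U'A$ for every subspace $A\subseteq\F_q$. We use induction on $\dim A$.

Write $A=A^-\oplus\F_pb$ and let $Z=\{x\in U'\mid xb\in U'A^-\}$. Then $\dim U'A-\dim U'A^-=\dim U'-\dim Z$.
Since $ZA_1b\subseteq U'A^-A_1$, the minimality of $K'$ gives
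\[ \dim U'AA_1-\dim U'A^-A_1\le\dim U'A_1-\dim ZA_1\le K'(\dim U'-\dim Z). \]
This completes the induction.
\end{proof}

\begin{theorem}\label{t:height}
Let $\mL$ be a fully connected scalar $q$-LMUC with $n\ge3$ pairs and height $h$.
If $h=\infty$, then $\gamma(\mL)=\glin(\mL)=0$. If $h<\infty$, then
\begin{equation}\label{e:all}
2+\frac{4(h-1)}N\le\frac1{\glin(\mL)}\le\frac1{\gamma(\mL)}\le12nh+\kappa_p.
\end{equation}
If moreover $n=3$, then
\begin{equation}\label{e:three}
12h-10\le\frac1{\glin(\mL)}\le\frac1{\gamma(\mL)}\le12h+6+\kappa_p.
\end{equation}
\end{theorem}

\begin{proof}
\textit{The lower bound in~\eqref{e:all}.}
For $h=1$ it only says $\glin(\mL)\le1/2$. For $h\ge2$ we use the construction of~\cite{CJ08}, together with the inequality
\begin{equation}\label{e:growth}
(t+1)\dim A_{t+1}\le(t+1+N)\dim A_t.
\end{equation}
To see~\eqref{e:growth}, let $J\subseteq\F_p[z_0,\dots,z_N]$ be the ideal generated by the homogeneous polynomials that vanish at $(1,\tau_1,\dots,\tau_N)$. Fix a monomial order.
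Then $\dim A_t$ counts the monomials of degree $t$ outside the initial ideal of $J$, and the set of monomials outside this ideal is closed under division.
Give each pair $(\mu,z_k\mu)$ of such monomials, with $\deg\mu=t$, the weight $1+\deg_{z_k}\mu$.
A monomial of degree $t+1$ carries total weight $t+1$, and one of degree $t$ carries at most $t+1+N$. This proves~\eqref{e:growth}.

For $0\le t\le h-2$, take $U_1=\cdots=U_n=A_t$. Then $W_j\subseteq A_{t+1}$, and $B_j=\{0\}$ by the definition of $h$.
By~\eqref{e:growth}, Proposition~\ref{p:hash} applies with $a_j=t+1$, $b_j=t+1+N$, and $c=0$. It gives
\[ \glin(\mL)\le\frac{N}{4(t+1)+2N}. \]
Take $t=h-2$ if $h$ is finite, and let $t\to\infty$ otherwise.

\textit{The upper bound in~\eqref{e:all}.}
By Corollary~\ref{c:gap}, we need only bound linear codes.
Let $g>\glin(\mL)$. Take a linear unambiguous $m$-code with $\dim C_i\ge(1/2-g)M$ for all $i$, where $M=mD$. Then $\dim W_j\le(1/2+g)M$.
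So $C_iF_{i,j}$ has codimension at most $\Delta=2gM$ in $W_j$ whenever $i\ne j$.

Attach $C_i$ to the vertex $S_i$ and $W_j$ to the vertex $T_j$.
Grow the spanning tree from $S_1$, one vertex at a time, and keep track of the intersection $U$ and the sum $W$ of the spaces attached so far. Along a tree edge we have $C_i\subseteq W_j$.
Hence a new terminal leaves $U$ unchanged and raises $\dim W$ by at most $\Delta$. A new source leaves $W$ unchanged and lowers $\dim U$ by at most $\Delta$.
With $x=(4n-2)g$, we end with
\[ \dim W-\dim U\le xM,\qquad\dim U\ge\tfrac12(1-x)M,\qquad UA_1\subseteq W. \]

We show that $x\ge1/(3h)$, and we may assume $x<1$. Apply Lemma~\ref{l:plu} with $K=(1+x)/(1-x)$.
Choose $j$ and nonzero $P,Q\in A_h$ with $F_{j,j}=P/Q$.
Since $U'\subseteq C_j\cap W_j$, unambiguity gives $U'F_{j,j}\cap U'=\{0\}$. Therefore
\[ 2\dim U'=\dim(U'P+U'Q)\le\dim U'A_h\le K^h\dim U'. \]
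It follows that $x\ge\tanh\frac{\ln2}{2h}\ge\frac1h\tanh\frac{\ln2}2=\frac1{3h}$, by the concavity of $\tanh$ on $[0,\infty)$.
Thus $1/\glin(\mL)\le12nh$.

\textit{Three pairs.}
Number the pairs so that $F_{1,2}=\tau$ and the other off-diagonal entries are $1$. A configuration then has
\[ W_1=U_2+U_3,\qquad W_2=U_1\tau+U_3,\qquad W_3=U_1+U_2. \]
For the lower bound we may assume $h\ge2$.
The elements $1,\tau,\dots,\tau^{h-1}$ are linearly independent, since otherwise $A_{h-1}=A_h$.
Put $A=A_{h-2}$ and consider the configurations
\[ (A,A,A),\qquad(A,A,A\tau),\qquad(A,A\tau,A\tau). \]
All their spaces $U_j$ and $W_j$ lie in $A_{h-1}$, so they have no collisions.
Their direct sum has $\dim U_j=3h-3$ and $\dim W_j=3h-2$ for all $j$.
Proposition~\ref{p:hash} gives the common rate $(3h-3)/(6h-5)$, whose distance from $1/2$ is $1/(12h-10)$.

For the upper bound, take $g$, the code, and $\Delta$ as above.
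For subspaces put $e(U,U')=\dim(U+U')-\dim U'$. This function satisfies the triangle inequality, and it is unchanged when both spaces are multiplied by a nonzero scalar.
Any two neighbors in the list
\[ C_3\tau,\quad C_2\tau,\quad C_1\tau,\quad C_3,\quad C_2,\quad C_1 \]
have $e\le\Delta$, in either order. Hence $e(C_j\tau,C_j)\le3\Delta$ for all $j$, and so $\dim C_jA_h\le\dim C_j+3h\Delta$.
With $F_{j,j}=P/Q$ as before, this gives $e(C_jF_{j,j},C_j)=e(C_jP,C_jQ)\le3h\Delta$.
Also $e(C_j,W_j)\le\Delta$, because $W_j$ contains a neighbor of $C_j$ in the list. By unambiguity,
\[ (1/2-g)M\le\dim C_j=e(C_jF_{j,j},W_j)\le(3h+1)\Delta. \]
So $1/g\le12h+6$, and Corollary~\ref{c:gap} completes the proof.
\end{proof}

\begin{example}
Let $q=2^D$ with $D\ge1000$, and let $\F_q=\F_2(\tau)$. Take three pairs, with $F_{1,2}=\tau$, the other off-diagonal entries equal to $1$, and all diagonal entries equal to $\tau^{500}$.
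The height is $500$. Linear codes achieve the common rate $1/2-1/5990$ with zero error. No codes of any kind exceed $1/2-1/6106$ with vanishing error.
\end{example}

We now evaluate the bounds for a typical network.

\begin{corollary}\label{c:random}
Fix $n\ge3$ and $p$, and choose the entries of $F$ independently and uniformly from $\F_{p^D}\setminus\{0\}$. With probability tending to $1$ as $D\to\infty$,
\[ \frac{1}{12n^3}\,D^{-1/N}\le\gamma(\mL)\le\glin(\mL)\le D^{-1/N}\qquad\text{and}\qquad\frac{\glin(\mL)}{\gamma(\mL)}=1+O(D^{-1/N}). \]
If $n=3$, then $D\,\gamma(\mL)$ tends to $1/6$ in probability.
\end{corollary}

\begin{proof}
Condition on the entries along the tree. After scaling, the $\tau_k$ and the diagonal entries are still independent and uniform on $\F_q\setminus\{0\}$.
Put $\nu(t)=\binom{t+N}N$, and let $t_0$ be the least integer with $\nu(t_0)>D/2$. Then $\nu(t_0)\sim D/2$ and $t_0\sim(N!\,D/2)^{1/N}$.

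By the Schwartz--Zippel lemma, the probability that some nonzero polynomial over $\F_p$ of degree at most $t_0$ vanishes at $(\tau_1,\dots,\tau_N)$ is at most $p^{\nu(t_0)}t_0/(q-1)$. This tends to $0$.
Outside this event, $\dim A_{t_0}>D/2$ and hence $h\le t_0$.

On the other hand, there are at most $p^{2\nu(t)}$ quotients of elements of $A_t$.
For $t=t_0-1-k\ge1$ with $k\ge0$, we have $\nu(t)\le D/2-k$. So the probability that $h\le t$ is at most $2np^{-2k}$.

Thus $h/t_0\to1$ in probability. The statements now follow from Theorem~\ref{t:height} and Corollary~\ref{c:gap}, using $N/\mathrm{e}\le(N!/2)^{1/N}\le N<n^2$.
\end{proof}

\begin{remark}
For three pairs, the largest total rate at a symmetric point is therefore typically $3/2-(1+o(1))/(2D)$.
This agrees with the linear sum rate $3/2-1/(2D)$ obtained in~\cite{KJ14} for odd $D$. By Corollary~\ref{c:random}, the constant $1/2$ in the second term holds for arbitrary codes, in every fixed characteristic.
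\end{remark}

\section{The Role of the Field Characteristic}\label{s:char}

The constant in Corollary~\ref{c:gap} is the same for all fields of one characteristic. We show that no single constant works for all characteristics.
The code below aligns interference by integer arithmetic, as in~\cite{CJS09,EO09}.

\begin{proposition}\label{p:char}
Let $q$ be any power of an odd prime $p$. There is a fully connected scalar $q$-LMUC $\mL$ with three pairs such that
\[ \frac1{\gamma(\mL)}-\frac1{\glin(\mL)}\ge\frac23\log_2p-6. \]
\end{proposition}

\begin{proof}
Put $a=\lfloor\sqrt{p/2}\rfloor$, so that $a\ge\sqrt{p/8}$. Let $F$ have $2a\in\F_p$ on the diagonal and $1$ elsewhere.
If $x_1,x_2,x_3\in\{0,\dots,a-1\}$, then the integer $y_j=2ax_j+\sum_{i\ne j}x_i$ is smaller than $2a^2\le p$, and $x_j=\lfloor y_j/(2a)\rfloor$.
Use these symbols in each coordinate of an $\F_p$-basis of $\F_q$. This gives an unambiguous $1$-code of common rate $\log_pa\ge\frac12-\frac32\log_p2$.
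Hence $1/\gamma(\mL)\ge\frac23\log_2p$.

For a linear code we have $C_jF_{j,j}=C_j$, so unambiguity forces the sum $C_1+C_2+C_3$ to be direct. Hence $\glin(\mL)\ge1/6$.
\end{proof}

The best constant in Corollary~\ref{c:gap} therefore lies between $\Omega(\log p)$ and $O(p^3)$.
Two fields of about the same size can behave very differently.
Over a large prime field, nonlinear codes can come close to rate $1/2$ on a scalar network where linear codes stop at $1/3$. In characteristic two, Corollary~\ref{c:gap} rules this out, whatever the size of the field.

\section{Conclusions}

For scalar networks with a fixed linear network code in fixed characteristic, nonlinear codebooks and vanishing error improve on linear zero-error codes near half rate by at most a quadratic term.
Outer bounds for linear alignment, when valid for all block lengths, thus become bounds on capacity with the same leading term.
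For fully connected networks this gave the order of the gap for any number $n\ge3$ of pairs, and its leading constant for three pairs.

We have not determined the leading constant for four or more pairs, the true growth of the best constant in Corollary~\ref{c:gap}, or whether the quadratic term in Theorem~\ref{t:main} can be reduced in order.
The theorem also makes no statement about rates far from one half.

\end{document}
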